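# On the number of limit cycles in a single Gaussian neural network: a factorization law for 2-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the limit cycles of one sample of a large network of binary neurons with parallel updates, Gaussian couplings of symmetry parameter $\eta$, and no self-couplings. For every fixed $0<\eta\le1$ we prove that, in probability, the number of 2-cycles is asymptotic to an explicit constant times the number of fixed points times the number of states mapped to their own negative. Its growth rate is the annealed one, and its fluctuations are lognormal with an explicit variance. For $-1\le\eta<0$ the same limit law holds for the 4-cycles that are invariant under the global spin flip. At $\eta=\pm1$ this determines the total number of attractors. The main tool is a sharp inequality for hyperplane arrangements, which identifies the dominant saddle point for any number of replicas. At $\eta=0$ we prove that the cycles whose length modulo the flip lies between $\log^2N$ and $N^{1/50}$ have the Poisson statistics of a random map, so the number of attractors diverges.

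## 1. Introduction

A recurrent network of threshold neurons stores information in its attractors [1, 2], and their number is a basic measure of what it can store. Most analytical counts are averages over the connectivity matrix. A given network has only one matrix, however, and the average of an exponentially large quantity may come from exceptional samples. This work concerns the number of cycles in one sample.

We consider $N$ neurons $\sigma\in\{\pm1\}^N$ updated in parallel by
$$F(\sigma)=\operatorname{sgn}(J\sigma).$$
Here $J_{ii}=0$, and the pairs $(J_{ij},J_{ji})$, $i<j$, are independent centred Gaussian vectors with variances $1/N$ and correlation $\eta\in[-1,1]$. Limits are taken as $N\to\infty$ at fixed $\eta$. Let
$$Z_L^\pm=\#\{\sigma:F^L(\sigma)=\pm\sigma\}.$$
There are $Z_1^+$ fixed points, $(Z_2^+-Z_1^+)/2$ cycles of length 2, and $Z_2^-/4$ *skew* 4-cycles $\sigma\to\sigma'\to-\sigma\to-\sigma'$.

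Tanaka and Edwards [3] computed the mean number of fixed points at $\eta=1$, and Gutfreund, Reger and Young [4] treated general $\eta$. For $\eta>0$ its exponential rate is
$$\Sigma=\max_u\Big[\log 2\Phi(u)-\frac{u^2}{2|\eta|}\Big]>0,\tag{1}$$
where $\Phi$ is the standard normal distribution function. We also use (1) to define $\Sigma$ for $\eta<0$.

Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi [5] expressed the mean number of cycles of any length as a saddle point problem. They found a saddle of value $2\Sigma$ for $Z_2^+$ when $\eta>0$, and for $Z_2^-$ when $\eta<0$, with numerical evidence for its dominance. They conjectured that 2-cycles are the most numerous cycles for $\eta>0$. Their criterion for the transition to chaos uses $2\Sigma$ as the rate in a typical sample.

For fixed points of symmetric networks, the equality of typical and mean rates was predicted by Bray and Moore [6]. Rigorous first moments appear in [7, 8], and second moments for states with a stability margin in [9, 10]. At $\eta=0$, mean numbers of cycles were computed in [11, 5], and a random map picture was derived from a Markov approximation in [12, 13].

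Our main result is that, for every $0<\eta\le1$,
$$\boxed{\ \frac{Z_2^+}{Z_1^+Z_1^-}\longrightarrow\Gamma(\eta)\quad\text{in probability}\ }\tag{2}$$
with an explicit constant $\Gamma(\eta)$, and that $\log Z_2^+-2N\Sigma$ has a Gaussian limit. At $\eta=1$, the two factors in the denominator count the local minima and the local maxima of the Sherrington–Kirkpatrick energy.

The averages suggest a different law. Given two states, reverse the couplings among the sites where they differ. This preserves the law of $J$ and turns two fixed points into a 2-cycle. Hence $\mathbb EZ_2^+=\mathbb E(Z_1^+)^2$ exactly, an observation that we believe goes back to [4]. Nevertheless the ratio $Z_2^+/(Z_1^+)^2$ remains random in the limit.

The difficulty is global. The second moment of $Z_2^+$ already involves four states and six overlaps, and all competing saddle points must be excluded. We exclude them for any number of states by a geometric inequality, derived from Hargé's convex order theorem [14]. A related optimality of orthogonal sign measurements, for linear decoding, appears in [15]. To pass from moments to laws we use Brownian couplings, an idea of Comets and Neveu [16].

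Section 2 proves the inequality and states the moment formula. Section 3 derives the limit laws and treats long cycles at $\eta=0$. Section 4 discusses what remains open. The local computations are in the appendices.

## 2. Methods

In this section $\alpha=|\eta|>0$. Let $\varphi=\Phi'$ and $R=\varphi/\Phi$. The function $-R'(x)=R(x)(x+R(x))$ is decreasing and takes values in $(0,1)$ [17]. The maximizer $s$ in (1) solves $s=\alpha R(s)$. Put
$$r=R(s),\qquad k=-R'(s)=(1+\alpha)r^2\in(0,1).$$
For $|t|\le1$ define
$$\Delta(t)=\frac{(1-kt)\,\big(1-(1-\alpha)kt+\alpha k^2t^2\big)}{1+\alpha kt}>0,$$
$$v(t)=-(1+\eta)r^2t-\tfrac12\log\big[(1-\alpha^2k^2t^2)\Delta(t)\big].\tag{3}$$

### 2.1. Basic formalism

To $Z_1^\pm$ we associate the $1\times1$ block $(\pm1)$, and to $Z_2^\pm$ the block $\begin{pmatrix}0&1\\ \pm1&0\end{pmatrix}$. A count is *admissible* if the square of its block is $\operatorname{sgn}(\eta)I$. Thus $Z_1^+,Z_1^-,Z_2^+$ are admissible for $\eta>0$, and $Z_2^-$ is admissible for $\eta<0$.

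Take admissible counts $Z^{(1)},\dots,Z^{(m)}$ with blocks $P_1,\dots,P_m$. We evaluate them on jointly Gaussian copies $J^{(1)},\dots,J^{(m)}$ of $J$. The cross-covariance of $J^{(j)}$ and $J^{(l)}$ is $\kappa_{jl}$ times the covariance of $J$, where $\kappa$ is a fixed correlation matrix.

Let $P=\bigoplus_jP_j$ have size $n$. Each label $a\le n$ inherits the copy $J^{(a)}$ of its block, and $\kappa_{ab}$ is defined accordingly.

For $X=(x_{ia})\in\{\pm1\}^{N\times n}$ with rows $x_i$, set
$$y_i=Px_i,\qquad h_{ia}=\sum_jJ^{(a)}_{ij}x_{ja},\qquad Q=\frac1N\sum_ix_ix_i^T.$$
Then
$$\mathbb E\prod_jZ^{(j)}=\sum_Xw(X),\qquad w(X)=\mathbb P(\operatorname{sgn}h_i=y_i\text{ for all }i).\tag{4}$$
The fields $H=(h_{ia})$ are centred Gaussian, with
$$\mathbb E\,h_{ia}h_{jb}=\delta_{ij}(C_i)_{ab}+\frac\eta N\kappa_{ab}\,x_{ja}x_{ib},\qquad C_i=\kappa\circ\Big(Q-\frac{1+\eta}Nx_ix_i^T\Big),\tag{5}$$
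where $\circ$ is the entrywise product. We call $y_i$ the *type* of site $i$. The weight $w(X)$ depends only on the empirical distribution $p$ of the types. We write $p_0$ for the uniform distribution on $\{\pm1\}^n$.

### 2.2. An inequality for hyperplane arrangements

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a Borel set $K$ define
$$G(K)=\sup_{u\in\mathbb R^n}\gamma(K-u)\,e^{-|u|^2/2\alpha}.$$

**Theorem 1.** *Let $e_1,\dots,e_n$ be unit vectors. For $y\in\{\pm1\}^n$ let $K_y=\{z:y_a\langle e_a,z\rangle\ge0\text{ for all }a\}$. Then*
$$\sum_yG(K_y)\le e^{n\Sigma}.$$
*Equality holds if and only if the vectors are orthogonal, and then all the terms are equal.*

We use the following case of Hargé's theorem [14]. If $\nu$ is $\gamma$ conditioned on a convex set of positive measure and $f$ is convex, then
$$\mathbb E_\nu f(z-\mathbb E_\nu z)\le\mathbb E_\gamma f(z).\tag{6}$$

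*Proof. Step 1: a scalar inequality.* Let $\psi(t)=\max_u\Phi(t+u)e^{-u^2/2\alpha}$, so that $2\psi(0)=e^\Sigma$. We claim that
$$\psi(t)+\psi(-t)<e^\Sigma\qquad(t\ne0).\tag{7}$$
The maximizer is $u=\alpha R(x)$, where $x=t+u$. Thus $t=x-\alpha R(x)$, and $x$ increases with $t$. Hence $\lambda(t)=-R'(x)\in(0,1)$ decreases with $t$.

We have $dx/dt=1/(1+\alpha\lambda)$ and $\psi'(t)=\varphi(x)e^{-\alpha R(x)^2/2}$. Therefore
$$-(\log\psi')'(t)=\frac{t+\alpha R(x)(1-\lambda(t))}{1+\alpha\lambda(t)}>\frac t{1+\alpha\lambda(t)}.$$
The values of the right side at $t$ and $-t$ have a nonnegative sum. Integrating over $[-t,t]$ gives $\psi'(t)<\psi'(-t)$ for $t>0$, and (7) follows.

*Step 2: one cut.* Let a hyperplane divide a convex set $K$, with $\gamma(K)>0$, into $K_+$ and $K_-$. Let $u_0$ attain $G(K)$, and let $\nu$ be the law of $z\sim\gamma$ given $z+u_0\in K$. Stationarity in $u_0$ gives $\mathbb E_\nu z=u_0/\alpha$.

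Let $A$ be the event $z+u_0\in K_+$, and suppose first that $\nu(A)=\Phi(t)$ with $t$ finite. By the Gaussian shift formula, for every $u$,
$$\gamma(K_+-u_0-u)\,e^{-|u_0+u|^2/2\alpha}=G(K)\,e^{-(1+1/\alpha)|u|^2/2}\;\mathbb E_\nu\big[1_Ae^{\langle u,z-\mathbb E_\nu z\rangle}\big].$$
Use the bound $1_Ae^Y\le\tau1_A+(e^Y-\tau)_+$ with $\tau=e^{-|u|t}$, and apply (6). With $g$ standard normal, the last expectation is at most
$$\tau\Phi(t)+\mathbb E\,(e^{|u|g}-\tau)_+=e^{|u|^2/2}\,\Phi(t+|u|).$$
Thus $G(K_+)\le\psi(t)G(K)$, and likewise $G(K_-)\le\psi(-t)G(K)$. By (7),
$$G(K_+)+G(K_-)\le e^\Sigma G(K),\tag{8}$$
with strict inequality unless $\nu(A)=1/2$. If $\nu(A)\in\{0,1\}$, the left side equals $G(K)$ and the inequality is again strict.

*Step 3: iteration.* Start from $G(\mathbb R^n)=1$ and insert the hyperplanes one at a time. All cells are convex and null cells contribute nothing, so (8) gives the bound.

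If two vectors are not orthogonal, call them $e_1,e_2$ and insert them first. For $K=\{\langle e_1,z\rangle\ge0\}$ we have $u_0=se_1$. Under $\nu$, the vector $z+u_0$ has a positive component along $e_1$ and an independent symmetric component orthogonal to $e_1$. The second cut therefore has $\nu(A)\ne1/2$, and the bound is strict.

For orthogonal vectors, $G(K_y)=\psi(0)^n$ for every $y$. ∎

### 2.3. Averages of products of cycle counts

Define the prefactors
$$A_1=\frac{e^{\alpha k/2}}{\sqrt{1+\alpha k}},\qquad A_2^+=A_1^2e^{v(1)},\qquad A_2^-=\frac{e^{(1-\alpha)k}}{\sqrt{(1+\alpha k)(1-\alpha k)^3\Delta(-1)}}.$$
Let $A(P_j)$ equal $A_1$ for the blocks of $Z_1^\pm$, and $A_2^\pm$ for those of $Z_2^\pm$.

**Proposition 2.** *For $0<|\eta|\le1$, any fixed family of admissible counts and any fixed $\kappa$,*
$$\mathbb E\prod_jZ^{(j)}\sim e^{nN\Sigma}\prod_jA(P_j)\;\exp\sum_{j<l}\operatorname{tr}v(\kappa_{jl}\,P_j\otimes P_l).\tag{9}$$

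The trace is the sum of $v$ over the eigenvalues, all of which equal $\pm\kappa_{jl}$. As $\eta\to0$, the constants $A_2^\pm$ tend to $\frac\pi{\pi\mp2}e^{\mp2/\pi}$, the values found in [5] at $\eta=0$.

*Proof.* We show here that, for each $\delta>0$, the terms of (4) with $|p-p_0|\ge\delta$ are exponentially smaller than $e^{nN\Sigma}$. The remaining terms are evaluated in Appendix A.

There are polynomially many values of $p$. By compactness, it suffices to bound the contribution of a sequence of type distributions converging to some $p\ne p_0$.

Let $C=\kappa\circ Q$, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each type. We claim that
$$\operatorname{Cov}H\preceq(I+\alpha\Pi)\otimes C.\tag{10}$$
First, $C_i\preceq C$. Next, write $\kappa_{ab}=\langle f_a,f_b\rangle$, and for a test array $\theta$ put $T_{ij}=\sum_a\theta_{ia}x_{ja}f_a$. The quadratic form of the second term in (5) is
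$$\frac\eta N\sum_{i,j}\langle T_{ij},T_{ji}\rangle\le\frac\alpha N\sum_{i,j}|T_{ij}|^2=\alpha\sum_i\theta_i^TC\theta_i.$$
The left side is unchanged when $\theta$ is replaced by $\Pi\theta$. This proves (10).

We may therefore add to $H$ an independent Gaussian array $H'$ so that $H+H'$ has covariance $(I+\alpha\Pi)\otimes C$. If type $y$ has $N_y$ sites, then at these sites, in law,
$$h_i+h_i'=C^{1/2}\big(z_i+\sqrt{\alpha/N_y}\,\zeta_y\big),$$
where all $z_i$ and $\zeta_y$ are independent standard Gaussian vectors. Moreover $\operatorname{Var}h'_{ia}=\alpha/N_y+1/N$.

Keep only the types with $p_y>0$. With probability tending to one, $|h'_{ia}|\le N^{-1/4}$ at all their sites. Let $e_a$ be the rows of $C^{1/2}$, which are unit vectors, and set
$$K_y^N=\{z:y_a\langle e_a,z\rangle\ge-N^{-1/4}\text{ for all }a\}.$$
By independence, for large $N$,
$$w(X)\le2\prod_{p_y>0}\mathbb E\,\gamma\big(K_y^N-\sqrt{\alpha/N_y}\,\zeta_y\big)^{N_y}\le2\prod_{p_y>0}N_y^{n/2}\,G(K_y^N)^{N_y-1}.$$
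For the second inequality, write each expectation as a multiple of the integral of $[\gamma(K^N_y-u)e^{-|u|^2/2\alpha}]^{N_y}$. Bound one factor by $e^{-|u|^2/2\alpha}$ and the others by $G(K_y^N)$.

Cauchy–Schwarz gives $\gamma(A-u)\le\gamma(A)^{1/2}e^{|u|^2/2}$. Since $\alpha\le1$, it follows that $|G(K)-G(K')|\le\gamma(K\triangle K')^{1/2}$. Hence $G(K_y^N)\to G(K_y)$, where the $K_y$ are the cells of the limiting arrangement.

Including the entropy of the types, the exponential rate of the contribution is at most
$$\sum_{p_y>0}p_y\log\frac{G(K_y)}{p_y}\le\log\sum_yG(K_y)\le n\Sigma,$$
by Jensen's inequality and Theorem 1. Equality in the second step makes all $G(K_y)$ equal. Equality in the first then forces $p=p_0$. ∎

## 3. Results

Put $V=2v(1)+2v(-1)$. By (3), it depends only on $|\eta|$.

### 3.1. Limit cycles with $L=2$

**Theorem 3.** *Let $0<\eta\le1$. Let $(B^+,B^-)$ be a centred Gaussian vector with variances $v(1)$ and covariance $v(-1)$. Then, jointly in law and with all moments,*
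$$e^{-N\Sigma}Z_1^\pm\to A_1e^{B^\pm-v(1)/2},\qquad e^{-2N\Sigma}Z_2^+\to A_2^+e^{B^++B^--V/2}.$$
*In particular (2) holds, with $\Gamma(\eta)=e^{v(1)-v(-1)}$.*

At $\eta=1$ the constants are $\Sigma\approx0.199$, $\Gamma\approx1.11$ and $V\approx0.14$.

*Proof. Step 1: factorization.* The block of $Z_2^+$ has eigenvalues $+1$ and $-1$, which are the blocks of $Z_1^+$ and $Z_1^-$. Apply (9) with all $\kappa_{jl}=1$ to
$$S=\frac{Z_2^+}{\mathbb EZ_2^+},\qquad S'=\frac{Z_1^+Z_1^-}{\mathbb E\,Z_1^+Z_1^-}.$$
Each of $\mathbb ES^2$, $\mathbb ESS'$ and $\mathbb ES'^2$ tends to $e^V$. Hence $\mathbb E(S-S')^2\to0$. Also $\mathbb EZ_2^+/\mathbb E\,Z_1^+Z_1^-\to e^{v(1)-v(-1)}$.

It remains to find the joint limit of $Z_1^+$ and $Z_1^-$. A lognormal law is not determined by its moments, so we use the freedom to vary $\kappa$.

*Step 2: a limiting martingale.* Let $(J_t)_{0\le t\le1}$ be a matrix Brownian motion with $J_1=J$, and put
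$$M_t^\pm=\mathbb E[Z_1^\pm\mid J_t]\big/\mathbb EZ_1^\pm.$$
Completing $J_{t_1},\dots,J_{t_m}$ with independent increments produces copies of $J$ with $\kappa_{jl}=\min(t_j,t_l)$ for $j\ne l$. Thus, for signs $\epsilon_j$,
$$\mathbb E\prod_jM_{t_j}^{\epsilon_j}\to\exp\sum_{j<l}v\big(\epsilon_j\epsilon_l\min(t_j,t_l)\big).$$
Along a subsequence, the processes converge in law at rational times. By uniform integrability the limit, still denoted $(M^+,M^-)$, is a nonnegative martingale with these moments, and $M_0^\pm=1$. For $u<t$,
$$\mathbb E(M_t^\pm-M_u^\pm)^4=e^{6v(u)}\sum_{j=0}^4(-1)^j\binom4je^{\binom j2(v(t)-v(u))}=O\big((t-u)^2\big).$$
By Kolmogorov's criterion the limit extends to a continuous martingale on $[0,1]$.

*Step 3: its brackets.* At finite $N$, let $Y_t=M_t^\epsilon M_t^{\epsilon'}e^{-v(\epsilon\epsilon't)}$. For $u<t$, the quantities
$$\mathbb E\big(\mathbb E[Y_t\mid J_u]\big)^2,\qquad\mathbb E\,Y_tY_u,\qquad\mathbb E\,Y_u^2$$
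are moments of four copies. In (9), the factor from the two copies belonging to the same $Y$ is cancelled by the normalization of that $Y$. The other four pairs have correlation $u$. The three quantities therefore have the same limit, so $\mathbb E[Y_t\mid J_u]-Y_u\to0$ in $L^2$.

It follows that $Y$ is a martingale in the limit. By Itô's formula,
$$d\langle M^\epsilon,M^{\epsilon'}\rangle_t=M_t^\epsilon M_t^{\epsilon'}\,d\big[v(\epsilon\epsilon't)\big].$$
Until one of $M^\pm$ vanishes, the processes $B_t^\pm=\int_0^tdM^\pm/M^\pm$ have the deterministic brackets $v(\epsilon\epsilon't)$, and $M_t^\pm=e^{B_t^\pm-v(t)/2}$. These brackets are bounded, so neither martingale reaches zero.

By Lévy's characterization, $(B_1^+,B_1^-)$ is Gaussian with the stated covariance. This identifies every subsequential limit. Moments converge because, by (9), they are all bounded. ∎

The proof shows that $v(t)-v(-t)$, which is half the bracket of $B^+-B^-$, is nondecreasing. Its expansion begins with $\frac23(1-3\eta+3\eta^2)k^3t^3$, so $v(1)>v(-1)$. Hence $Z_2^+/(Z_1^+)^2$ converges to the nondegenerate variable $\Gamma e^{B^--B^+}$, as stated in the introduction.

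### 3.2. Skew 4-cycles and the total number of attractors at $\eta=\pm1$

**Theorem 4.** *Let $-1\le\eta<0$, and let $B$ be centred Gaussian with variance $V$. Then, in law and with all moments,*
$$e^{-2N\Sigma}Z_2^-\to A_2^-e^{B-V/2}.$$

*Proof.* The tensor square of the block of $Z_2^-$ has eigenvalues $1,1,-1,-1$. Steps 2 and 3 above apply to the single martingale $\mathbb E[Z_2^-\mid J_t]/\mathbb EZ_2^-$, with $2v(t)+2v(-t)$ in place of $v(t)$. ∎

**Corollary 5.** *Let $\mathcal A$ be the total number of attractors, and let $B$ be as in Theorem 4. In law,*
$$e^{-2N\Sigma}\mathcal A\to\tfrac12A_2^+e^{B-V/2}\quad(\eta=1),\qquad e^{-2N\Sigma}\mathcal A\to\tfrac14A_2^-e^{B-V/2}\quad(\eta=-1).$$

*Proof.* We recall the argument of [18]. Almost surely no field vanishes. Since $J^T=\eta J$, along any trajectory
$$\|J\sigma_{t+1}\|_1\ge\eta\,\sigma_t\cdot J\sigma_{t+1}=\|J\sigma_t\|_1,$$
with equality only if $\sigma_{t+2}=\eta\sigma_t$. Equality must hold on a cycle. Thus $\mathcal A=(Z_2^++Z_1^+)/2$ at $\eta=1$, and $\mathcal A=Z_2^-/4$ at $\eta=-1$. ∎

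### 3.3. Distribution of long limit cycles at $\eta=0$

The map $F$ commutes with the global flip, so it induces a map on the pairs $\{\sigma,-\sigma\}$. Let $m_L^\pm$ count the cycles of length $L$ of this induced map on which $F^L(\sigma)=\pm\sigma$. Each cycle counted by $m_L^+$ gives two attractors of length $L$. Each one counted by $m_L^-$ gives one attractor of length $2L$.

**Theorem 6.** *Let $\eta=0$. The family $(m_L^\pm)$, $\log^2N\le L\le N^{1/50}$, is within $o(1)$ in total variation of independent Poisson variables with means $1/(2L)$. With probability tending to one, the network has at least $(\frac3{100}-o(1))\log N$ attractors, and the unweighted mean length of all its attractors is at least $N^{1/50-o(1)}$.*

Here the number of labels must grow with $N$. Let $P$ be any signed permutation matrix of size $n$, and use the same $J$ for all labels. Let $\mathcal N(P)$ count the arrays $X$ with $\operatorname{sgn}h_i=Px_i$ for all $i$ and with columns distinct up to sign.

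Let $U$ be the map $q\mapsto PqP^T$ on symmetric matrices with zero diagonal. We view it as a signed permutation of the $\binom n2$ coordinates $q_{ab}$. Put $\beta=2/\pi$.

**Proposition 7.** *At $\eta=0$, uniformly over $P$ with $n\le N^{1/40}$,*
$$\mathbb E\,\mathcal N(P)=\big(1+O(N^{-1/5})\big)\frac{e^{-\beta\operatorname{tr}U}}{\det(1-\beta U)}.\tag{11}$$

The proof is in Appendix B. For one cycle of fixed length, (11) gives the Gaussian prefactors of [5].

*Proof of Theorem 6.* Suppose $P$ has $j_L^\epsilon$ cycles of length $L$ and sign $\epsilon$. Then, with falling factorials,
$$\mathcal N(P)=\prod_{L,\epsilon}(2L)^{j_L^\epsilon}\,(m_L^\epsilon)_{j_L^\epsilon}.$$
If all cycles of $P$ have length at least $L_0$, then $\operatorname{tr}U^l=0$ for $0<l<L_0/2$. The logarithm of the fraction in (11) is then $O(n^2\beta^{L_0/2})$.

This has two consequences. First, $\mathbb Em_L^\pm=O(1/L)$ for all $L\le N^{1/50}$. Second, in the range of the theorem, the joint factorial moments of order at most $M=\lceil\log N\rceil$ equal the Poisson ones up to a factor $1+O(N^{-1/5})$.

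Give power series the $\ell^1$ norm of their coefficients. Apply Taylor's formula in $t\in[0,1]$ to $\prod_i(1+t(z_i-1))^{m_i}$, whose factors have norm one. In multi-index notation,
$$\Big\|z^m-\sum_{|j|<M}\binom mj(z-1)^j\Big\|\le2^M\binom{|m|}M.$$
Take expectations for the cycle counts and for the Poisson variables, whose total mean is $\Lambda\le\frac1{50}\log N$. The two laws differ in $\ell^1$ by at most
$$O(N^{-1/5})\,e^{2\Lambda}+3\,\frac{(2\Lambda)^M}{M!}=o(1).$$

Since $\Lambda\sim\frac1{50}\log N$, these cycles give $(\frac3{100}+o(1))\log N$ attractors.

Finally let $L_1=N^{1/50}/\log N$. With probability tending to one, some attractor has length at least $L_1$. By Markov's inequality, with probability tending to one at most $\log^2N$ attractors are shorter than $L_1$. The mean length is then at least $L_1/(1+\log^2N)$. ∎

## 4. Discussion and conclusions

For Gaussian couplings we have shown that:

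- the rate $2\Sigma$ of [5] is the rate of a typical sample, for 2-cycles at every $\eta>0$ and for skew 4-cycles at every $\eta<0$;
- these counts keep lognormal fluctuations of order one;
- for $\eta>0$, the doubling of the rate reflects the factorization (2) within each sample;
- at $\eta=0$, random map statistics hold over a polynomial range of lengths.

The factorization has a spectral origin. In (9), a cycle interacts with other replicas only through the eigenvalues of its time shift. A 2-cycle has eigenvalues $+1$ and $-1$, so its count responds to the disorder exactly as the product $Z_1^+Z_1^-$ does.

Several conjectures of [5] are not settled here. For $0<|\eta|<1$ we have not shown that other cycles are less numerous than those counted above, so our results give only a lower bound on the total number of attractors. At $\eta=0$, the range of Theorem 6 is far below the conjectured exponential cutoff. The linear growth of the number of attractors and the transition in the mean cycle length therefore remain unproved. We have also not treated non-Gaussian couplings.

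## Appendix A. Evaluation of Eq. (9)

By Section 2.3, we may restrict (4) to $|p-p_0|\le\delta_N$ for some $\delta_N\to0$. All estimates below are uniform in this region. Matrices carry the Frobenius inner product. Define
$$\mathcal KD=\alpha\,\kappa\circ(PD^TP^T),\qquad\mathcal YD=(Dy_i)_{i\le N},\qquad\mathcal C=\bigoplus_iC_i.$$
The operator $\mathcal K$ is symmetric, $\|\mathcal K\|\le\alpha$, and $\mathcal KI=\alpha I$. Since $P^2=\operatorname{sgn}(\eta)I$, equation (5) reads
$$\operatorname{Cov}H=\mathcal C+\mathcal Y\mathcal K\mathcal Y^T/N.$$

### A.1. The weight of one array

For a real $n\times n$ matrix $D$, let $e^{N\ell(D)}$ be the probability of the sign constraints when the fields have the product law $N(\mathcal YD,\mathcal C)$. The function $\ell$ is smooth in $(D,p,1/N)$. At $(sI,p_0,0)$ its gradient in $D$ is $rI$ and its Hessian is $-k$, as (A.3) below shows.

The operator $1+k\mathcal K$ is invertible. The implicit function theorem therefore gives a smooth solution $D$ near $sI$ of
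$$D=\mathcal K\theta,\qquad\theta=\nabla\ell(D).$$
We claim that
$$w(X)\sim\frac{e^{N\Psi}}{\sqrt{\det(1+k\mathcal K)}},\qquad\Psi=\ell(D)-\tfrac12\langle\theta,\mathcal K\theta\rangle.\tag{A.1}$$

Put
$$\mathcal G=\mathcal Y^T\mathcal C^{-1}\mathcal Y/N,\qquad\hat D=\mathcal G^{-1}\mathcal Y^T\mathcal C^{-1}H/N.$$
The operator $\mathcal G$ tends to the identity. Under the true law, $\hat D\sim N(0,\mathcal V/N)$ with $\mathcal V=\mathcal G^{-1}+\mathcal K$, which may be singular. Under the product law, $\hat D\sim N(D,\mathcal G^{-1}/N)$.

The map $H\mapsto H-\mathcal Y\hat D$ vanishes on the range of $\mathcal Y$. Hence this residual has the same law in both cases, and in both it is independent of $\hat D$. Let $g(T)$ be the probability that the residual plus $\mathcal YT$ satisfies the sign constraints. Then $w(X)=\mathbb Eg(\hat D)$ under the true law. The function $g$ is log-concave, because marginals of log-concave functions are log-concave [19].

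Now condition the product law on the sign constraints. Differentiating $\ell$ shows that $\hat D$ then has mean
$$T_*=D+\mathcal G^{-1}\theta=\mathcal V\theta,$$
and that $N\operatorname{Cov}\hat D\to1-k$. The sites remain independent and have bounded moments. Thus $\sqrt N(\hat D-T_*)$ satisfies the central limit theorem.

Its density $\rho_N$ is log-concave. Log-concave densities that converge in law to a continuous density converge pointwise [20, Proposition 2]. Writing $\varphi_{\mathcal S}$ for the centred Gaussian density with covariance $\mathcal S$, we get $\rho_N\to\varphi_{1-k}$.

Bayes' formula gives
$$g\big(T_*+u/\sqrt N\big)=\exp\Big(N\ell(D)+\tfrac N2\langle\theta,\mathcal G^{-1}\theta\rangle+\sqrt N\langle\theta,u\rangle\Big)\,\tilde g(u),\qquad\tilde g=\frac{\rho_N}{\varphi_{\mathcal G^{-1}}}.\tag{A.2}$$
By (A.2), $\tilde g$ is log-concave. It converges pointwise to
$$(1-k)^{-n^2/2}\exp\Big(-\frac{k|u|^2}{2(1-k)}\Big).$$
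Concavity of its logarithm makes the convergence locally uniform. It also makes $\tilde g$ uniformly bounded, since eventually $\tilde g(0)$ exceeds all values on the unit sphere.

Insert (A.2) into $\mathbb Eg(\hat D)$. The linear exponential shifts the mean of $\hat D$ to $\mathcal V\theta=T_*$, and we obtain
$$w(X)=e^{N\Psi}\,\mathbb E\tilde g(\xi),\qquad\xi\sim N(0,\mathcal V).$$
Since $\mathcal V\to1+\mathcal K$, the expectation tends to $\det(1+k\mathcal K)^{-1/2}$. This proves (A.1), including at $|\eta|=1$.

### A.2. Expansion around the uniform distribution

Let $q=\frac1N\sum_iy_iy_i^T-I$. On symmetric matrices with zero diagonal, let $\mathcal U=\mathcal K/\alpha$. Then $\kappa\circ Q=I+\mathcal Uq$.

Write $D=sI+E$, and first omit the $1/N$ term in $C_i$. A site of type $y$ contributes
$$\log\mathbb P(z_a+s+d_a>0\text{ for all }a).$$
Here $d_a=y_a(Ey)_a$, and the standard Gaussians $z_a$ have correlations $\chi_{ab}=y_ay_b(\mathcal Uq)_{ab}$.

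A derivative in $\chi_{ab}$ acts on this probability as $\partial_{d_a}\partial_{d_b}$. Also $\Phi''(s)/\Phi(s)=-\alpha r^2$. To second order, the contribution is therefore
$$n\log\Phi(s)+\sum_a\Big(rd_a-\frac k2d_a^2\Big)+\sum_{a<b}\Big(r^2\chi_{ab}-kr(d_a+d_b)\chi_{ab}-\frac{(1-\alpha^2)r^4}2\chi_{ab}^2\Big),$$
plus multiples of products of two different $\chi_{ab}$. Those products have mean zero under $p_0$.

Average the linear terms under $p$ and the quadratic terms under $p_0$. With $W=r(1-k\mathcal U)q$, this gives
$$\ell(sI+E)\simeq n\log\Phi(s)+r\operatorname{tr}E+\langle E,W\rangle-\frac k2\|E\|^2+\frac{r^2}2\langle q,\mathcal Uq\rangle-\frac{(1-\alpha^2)r^4}4\|\mathcal Uq\|^2+\frac\omega N.\tag{A.3}$$
The error is $O(\varepsilon^3+\varepsilon/N+N^{-2})$, where $\varepsilon=\|E\|+|p-p_0|$.

The last term of (A.3) restores the omitted part of $C_i$. The derivative of a site contribution in each variance is $-\alpha r^2/2$. Under $p_0$, the mean of $\sum_{a<b}\kappa_{ab}x_ax_by_ay_b$ is $\operatorname{tr}\mathcal U$. Hence
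$$\omega=(1+\eta)r^2\Big(\frac{n\alpha}2-\operatorname{tr}\mathcal U\Big).$$

To first order, the equation $D=\mathcal K\theta$ gives $E=\mathcal K(1+k\mathcal K)^{-1}W$. In $\Psi$, the term $r\operatorname{tr}E$ cancels exactly, and the other terms containing $E$ sum to $\frac12\langle E,W\rangle$. Since $k=(1+\alpha)r^2$, we have the identity
$$\frac{2\alpha r^2t(1-kt)^2}{1+\alpha kt}+2r^2t-(1-\alpha^2)r^4t^2=1-\Delta(t).$$
It follows that
$$N(\Psi+n\log2)=nN\Sigma+\omega+\frac N4\big\langle q,(1-\Delta(\mathcal U))q\big\rangle+o\big(1+N|p-p_0|^2\big).$$

### A.3. Summation

Let $\hat p(S)=\sum_yp_y\prod_{a\in S}y_a$ for nonempty $S\subset\{1,\dots,n\}$. By Stirling's formula, the fraction of arrays with type distribution $p$ is asymptotically a normalized lattice Gaussian weight, with exponent
$$-\frac N2(1+o(1))\sum_S\hat p(S)^2.$$
The sets with $|S|=2$ contribute $-N\|q\|^2/4$. Because $\Delta>0$ on $[-1,1]$, dominated convergence gives
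$$\mathbb E\prod_jZ^{(j)}\sim\frac{e^{nN\Sigma+\omega}}{\sqrt{\det(1+k\mathcal K)\,\det\Delta(\mathcal U)}}.$$

Both operators split over single blocks and pairs of blocks. For a pair $j<l$, each eigenvalue $t$ of $\kappa_{jl}P_j\otimes P_l$ gives the eigenvalue $t$ of $\mathcal U$. It also gives the eigenvalues $\alpha t$ and $-\alpha t$ of $\mathcal K$, on symmetric and antisymmetric matrices respectively. Its total factor is $e^{v(t)}$.

Within a single block the eigenvalues are as follows.

| Count | Eigenvalues of $\mathcal K$ | Eigenvalues of $\mathcal U$ |
|---|---|---|
| $Z_1^\pm$ | $\alpha$ | none |
| $Z_2^+$ | $\alpha,\alpha,\alpha,-\alpha$ | $1$ |
| $Z_2^-$ | $\alpha,-\alpha,-\alpha,-\alpha$ | $-1$ |

These give $A_1$, $A_2^+$ and $A_2^-$, and complete the proof of Proposition 2. ∎

## Appendix B. Evaluation of Eq. (11)

At $\eta=0$ the $h_i$ are independent, with covariances $Q-x_ix_i^T/N$. Put $\rho=N^{1/30}$, so that $n^2\log N=o(\rho^2)$. The fraction in (11) is at least $e^{-O(n^2)}$, so additive errors $e^{-c\rho^2}$ are negligible. Throughout, $c$ denotes positive absolute constants.

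### B.1. Large overlaps

Let $q=\max_{a\ne b}|Q_{ab}|$. The columns are distinct up to sign, so $q\le1-2/N$. We bound the contribution of $q>\rho/\sqrt N$.

The numbers $l_i=x_i^T(NQ)^+x_i$, where $+$ denotes the pseudoinverse, have sum at most $n$. Discard the constraints at the sites with $l_i>1/2$, of which there are at most $2n$. At any other site, the law of $h_i$ has density at most $(1-l_i)^{-1/2}\le e^{l_i}$ with respect to $N(0,Q)$.

Fix $Q$, the discarded sites and their rows. There are $e^{O(n^2\log N)}$ choices. Sample the other $y_i$ independently as the signs of an $N(0,Q)$ vector. The remaining sum is at most $e^n$ times the probability that
$$\frac1N\sum_iy_iy_i^T=PQP^T.$$

Choose $a\ne b$ with $|(PQP^T)_{ab}|=q$. On this event, $y_{ia}y_{ib}$ takes one specified sign at most $N(1-q)/2$ times. Since $|Q_{ab}|\le q$, each sign has probability at least $\mu=\pi^{-1}\arccos q$ at each sampled site.

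We have $\mu-(1-q)/2\ge cq\mu$ on $(0,1)$. Indeed the left side is positive by concavity of $\arccos$, and its ratio to $q\mu$ has positive limits at both ends. Since $n/N=o(q)$, Chernoff's bound gives probability at most
$$\exp\big(-cNq^2\sqrt{1-q}\big)\le e^{-c\rho^2}.$$
This dominates the number of choices, so the contribution is negligible.

### B.2. Small overlaps

Assume now that $q\le\rho/\sqrt N$. Index the pairs $\{a,b\}$ by $e$. At site $i$, the variables $y_{ia}h_{ia}$ have correlations
$$\chi_e=y_{ia}y_{ib}\,\frac{NQ_{ab}-x_{ia}x_{ib}}{N-1}.$$
We claim that
$$\log\big(2^n\,\mathbb P(\operatorname{sgn}h_i=y_i)\big)=\beta\sum_e\chi_e-\frac{\beta^2}2\sum_{e\cap e'\ne\emptyset}\chi_e\chi_{e'}+O\big(n^6\rho^3N^{-3/2}\big),\tag{B.1}$$
where the second sum is over ordered pairs and includes $e=e'$.

The coefficients follow as in A.2, now from $2\Phi'(0)=\sqrt\beta$ and $\Phi''(0)=0$. Products over disjoint pairs cancel in the logarithm.

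For the remainder, multiply the correlations by a complex number $t$ with $|t|\le c\sqrt N/(n^2\rho)$. The Gaussian density at $z$ then differs from the standard one by a factor $\exp O(c(1+|z|^2/n))$. For small $c$, the normalized orthant integral is analytic in $t$ and within $1/2$ of one. Cauchy's estimate for its logarithm gives (B.1).

Put
$$\xi_e=\sqrt NQ_{ab},\qquad\Omega(\xi)=\beta\langle\xi,U\xi\rangle-\frac{\beta^2}2|\xi|^2,$$
and sum (B.1) over $i$. Pairs $e,e'$ that share exactly one label contribute $O(n^3\rho^3/\sqrt N)$, because the sum over sites produces a third overlap. Since $n^6\rho^3/\sqrt N\le N^{-1/4}$,
$$\log\big(2^{nN}w(X)\big)=\Omega(\xi)-\beta\sum_{a<b}\frac1N\sum_ix_{ia}x_{ib}y_{ia}y_{ib}+O(N^{-1/4}).$$

For uniform $X$, each inner average has mean $U_{ee}$. By Hoeffding's inequality, all are within $N^{-1/4}$ of their means except with probability $n^2e^{-\sqrt N/2}$. This exception is negligible, because $2^{nN}w(X)\le e^{O(n^2\rho^2)}$. The double sum may therefore be replaced by $\operatorname{tr}U+O(N^{-1/5})$.

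It remains to evaluate $\mathbb E[e^{\Omega(\xi)};\|\xi\|_\infty\le\rho]$ for uniform $X$.

### B.3. Gaussian replacement

Choose a smooth, odd, nondecreasing function $\tau$ equal to the identity on $[-\rho,\rho]$. We require $|\tau(t)|\le\min(|t|,2\rho)$, and that its first three derivatives be bounded by absolute constants. Apply $\tau$ coordinatewise, and let $f$ be either of
$$e^{\Omega(\tau(\xi))},\qquad e^{\Omega(\tau(\xi))+\tau(\xi_e)^2/20}.$$
The derivatives of $\log f$ of orders one to three along unit vectors are $O(n\rho)$. The remainder in the second-order expansion of $f(\xi+z)$ is thus at most
$$O\big((n\rho|z|)^3\big)\,e^{O(n\rho|z|)}f(\xi).$$

The vector $\xi$ is a sum of $N$ independent centred vectors, each with covariance $I/N$ and norm at most $n/\sqrt N$. Following Lindeberg, replace them one at a time by Gaussian vectors with the same covariance. Each replacement changes $\mathbb Ef$ by a factor $1+O(n^6\rho^3N^{-3/2})$. Hence, for a standard Gaussian vector $\zeta$,
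$$\mathbb Ef(\xi)=\big(1+O(N^{-1/4})\big)\,\mathbb Ef(\zeta).$$

We have $\Omega(\xi)\le0.44|\xi|^2$ and $0.44+1/20<1/2$. The second choice of $f$ therefore shows that the region $\|\xi\|_\infty>\rho$ contributes at most $e^{O(n^2)-\rho^2/20}$ to $\mathbb Ee^{\Omega(\tau(\xi))}$. The same bound holds for $\zeta$, with or without $\tau$.

Up to a factor $1+O(N^{-1/4})$, the required expectation is thus
$$\mathbb Ee^{\Omega(\zeta)}=\det\big[(1-\beta U)^T(1-\beta U)\big]^{-1/2}=\frac1{\det(1-\beta U)}.$$
This proves Proposition 7. ∎
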